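# Hierarchical Location with Constant Expected Stretch for Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plaxton showed that the assignments of points to a nested sequence of center sets can be made hierarchical at a constant-factor loss in total weighted distance. His construction needs one demand vector, known in advance and common to all levels. We remove the demands altogether. For every metric space and every nested sequence of center sets, we construct a random tree in which *every* point reaches *every* center set within a constant times its true distance, in expectation. Probabilistic tree embeddings give only a logarithmic factor here. The result is qualitatively best possible: without randomization, or for any moment above the first, the loss is polynomial even on the line. As applications, we obtain hierarchical medians with a guarantee for each individual, and hierarchical facility location with demands that change arbitrarily over time.

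## 1 Introduction

The hierarchical location algorithms of Plaxton [10] work in two stages. The first decides the order in which centers open. The second decides who is served by which center, under the rule that clients who share a center stay together at all coarser levels. The second stage controls only a weighted sum, and it may sacrifice light clients to protect heavy ones. We show that, in expectation, no client has to be sacrificed at any level.

### 1.1 Preliminaries

Fix a metric space $(U,d)$ with $n\ge2$ points. A *rank function* numbers the points from $0$ to $n-1$. We identify each point with its rank and write $[k]=\{0,\dots,k-1\}$. Any nested sequence of center sets consists of such prefixes for a suitable rank function.

A *parent function* satisfies $p(0)=0$ and $p(x)<x$ for $x\neq0$. The *path* from $x$ is $x,p(x),p(p(x)),\dots,0$. For $1\le k\le n$, let $\sigma_k(x)$ be its first point in $[k]$, and let $\ell_k(x)$ be the length of the path up to that point. Thus
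$$d(x,[k])\le d(x,\sigma_k(x))\le \ell_k(x).$$
The assignment $\sigma_k$ arises from $\sigma_{k+1}$ by moving all clients of point $k$ to $p(k)$. Following [10], we call $\sigma_1,\dots,\sigma_n$ a *hierarchical ordering*.

For nonnegative weights $w$, the *error* of an assignment $\sigma$ is $\sum_x w(x)d(x,\sigma(x))$. The error of a set $Y$ is $\sum_x w(x)d(x,Y)$.

### 1.2 Hierarchical location with fixed demands

Dasgupta and Long [2] gave a hierarchy that is a constant-factor approximation to $k$-center for all $k$. For any rank function and any $w$, Plaxton [10, Lemma 4.10] constructs a parent function under which each $\sigma_k$ has at most $8$ times the error of $[k]$. Mettu and Plaxton [9] compute, in polynomial time, a rank function under which each $[k]$ is a constant-factor approximation to $k$-median. Together these give a constant-factor hierarchical median algorithm.

Lin *et al.* [8] improved the constants within a general framework. Arutyunova and Röglin [1] determined the exact price of hierarchy for radius and diameter. In each of these results, the same aggregate objective is measured at every level, and the hierarchy is built for that objective.

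### 1.3 Hierarchical location with unknown demands

Suppose instead that the weights are unknown, or vary with $k$. Since all the weight might sit on one point, we are led to the following question.

**Question 1.1** *Does every rank function admit a random parent function with $\mathbf E[d(x,\sigma_k(x))]=O(d(x,[k]))$ for all $x$ and $k$?*

The closest work we know of is that of Gupta, Moondra, and Singh [5] on refinements of facility location solutions. For $m$ nested center sets, their deterministic assignments lose a factor $\exp(O(\sqrt m))$ in general metrics and $O(m)$ on lines and trees.

With randomization, one can sample a hierarchical decomposition by the method of Fakcharoenphol, Rao, and Talwar [4] and represent each cluster by its smallest point.x This loses a factor $O(\log n)$, or $O(\log k)$ with the prioritized embedding of Elkin, Filtser, and Neiman [3]. Logarithmic loss is unavoidable for tree embeddings that preserve all pairwise distances. Nevertheless, the answer to Question 1.1 is yes, even for the length of the path.

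**Theorem 1** *There are an absolute constant $C$ and a randomized polynomial-time algorithm that, given a metric space and a rank function, computes a parent function such that*
$$\mathbf E[\ell_k(x)]\le C\cdot d(x,[k])\qquad\text{for all }x\text{ and }k.$$
*Moreover, in every outcome, the path from $x$ to $\sigma_k(x)$ without its last edge has length at most $C\cdot d(x,[k])$.*

Remark: If the points are ranked in the order of Prim's algorithm, the cases $k=x$ and $k=1$ give an expected-value form of the shallow-light trees of Khuller, Raghavachari, and Young [7]. Theorem 1 handles all intermediate values of $k$ as well.

Remark: Our constant is enormous. We have chosen the parameters to make the proof easy to check.

### 1.4 Outline of the remainder of the paper

Section 2 builds a deterministic system of tracks. Section 3 places random links on the tracks and proves Theorem 1. Section 4 shows that randomization and the restriction to the first moment are both necessary. Sections 5 and 6 give the two applications. One technical proof is deferred to Appendix A.

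## 2 Routes and Tracks

The obvious parent of a point is its nearest smaller point. The resulting path from $x$ may drift far away while a much smaller point sits at distance $\rho$ from $x$. The remedy, as for shallow-light trees, is a shortcut. A shortcut of length $O(\rho)$, placed at a random position on a stretch of length $\Omega(\rho)$, costs each edge only a constant times its length in expectation. However, paying this at every scale gives a logarithm.

We exploit the fact that when a shortcut is needed, it lets the path skip a long stretch. We use the skipped stretch to hold the shortcuts of larger scales, and their density halves each time they are moved in this way. This geometric decay is reminiscent of the weights in Schul's proof of the analyst's traveling salesman theorem [11].

### 2.1 Steps, routes, and tracks

Let $\rho_j=32^j$, and scale the metric so that all interpoint distances exceed $\rho_1$. Define
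$$\mathit{best}(y,t)=\min\{z\mid d(y,z)\le t\}.$$
For $y\ne0$, let $\mathit{near}(y)$ be a nearest point of $[y]$, and let $\delta(y)=d(y,[y])$. Put $\mathit{near}(0)=0$ and $\delta(0)=\infty$.

A *step* has a *base*, an *exit*, and a *length* that is at least the distance between them. We write $|s|$ for the length of step $s$. The *plain step* at $y$ has base $y$, exit $\mathit{near}(y)$, and length $\delta(y)$.

We define the *$j$-step* at each point by induction on $j$. The *$j$-route* from $y$ follows $j$-steps from base to exit, ending with the step at $0$. The *offset* of a point on a route is the total length of the preceding steps.

For $j\le1$, all $j$-steps are plain. For $j\ge2$, call $y$ *$j$-stalled* if every point with offset at most $13\rho_j$ on the $(j-1)$-route from $y$ is greater than $\mathit{best}(y,\rho_j)$. In that case the $j$-step at $y$ is a *$j$-hop*, with base $y$, exit $\mathit{best}(y,\rho_j)$, and length $2\rho_j$. Otherwise it is the $(j-1)$-step at $y$.

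**Lemma 2.1** *The $j$-route from $y$ reaches a point no greater than $\mathit{best}(y,\rho_j)$ at offset at most $15\rho_j$.*

*Proof:* This is clear if $j\le1$ or $y$ is $j$-stalled. Otherwise the $(j-1)$-route reaches such a point $z$ at offset at most $13\rho_j$. The $j$-route agrees with it up to $z$, or up to a preceding $j$-stalled point $y'$. In the latter case $z$ has offset at most $13\rho_j$ from $y'$, so the exit of the hop at $y'$ is less than $z$. ∎

For $j\ge0$, the *$j$-track* from $y$ is the following initial part of the $(j-1)$-route from $y$. The first base has *budget* $10\rho_j$. Consider a step $s$ whose base has budget $\lambda$.

- If $|s|<\lambda/2$, the next base has budget $\lambda-|s|$, and we put $I_s=(\lambda-|s|,\lambda]$.
- Otherwise $s$ is the *final* step of the track, and $I_s=(0,\lambda]$.

The intervals $I_s$ partition $(0,10\rho_j]$, and $I_s$ has length at most $2|s|$. After a nonfinal step $s$, the budget exceeds $|s|$.

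With each $j$-hop, say with base $y$, we associate two tracks.

- Its *runway* is the $(j-2)$-track from $y$.
- Its *reservoir* is the $j$-track from $u$, where $u$ is the first point less than $\mathit{best}(y,\rho_{j-1})$ on the $(j-1)$-route from $y$.

A plain step *contains* only its base. A track contains the points of its steps, and a hop contains the points of its two tracks. We call $j$ the *level* of a $j$-track or $j$-hop.

**Lemma 2.2** *Every point of a $j$-track is within $11\rho_j$ of its start. For a $j$-hop with base $y$, the point $u$ exists and has offset at most $2\rho_j$, and all points of the hop are within $13\rho_j$ of $y$. Every runway point $v$ and reservoir point $v'$ of the hop satisfy*
$$y\ge v\ge \mathit{best}(y,\rho_{j-1})>v'>\mathit{best}(y,\rho_j).$$

*Proof:* We use induction on $j$. The bases of a $j$-track have offset below $10\rho_j$, and its hops have level below $j$. The first claim follows since $13\rho_{j-1}\le\rho_j$.

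Now consider a $j$-hop. By Lemma 2.1, the $(j-1)$-route from $y$ reaches some $z\le\mathit{best}(y,\rho_{j-1})$ at offset at most $15\rho_{j-1}$. Since $y$ is stalled, $z>\mathit{best}(y,\rho_j)$. If $z=\mathit{best}(y,\rho_{j-1})$, then $\delta(z)\le\rho_{j-1}+\rho_j$, and one more step of at most this length leads to $u$. So in either case $u$ has offset at most $2\rho_j$, and the distance bound follows.

The runway lies within $11\rho_{j-2}\le\rho_{j-1}$ of $y$. Together with the induction hypothesis and the choice of $u$, this gives the first three inequalities. The bases of the reservoir's steps, and the exits of its hops, have offset at most $12\rho_j+2\rho_{j-1}\le13\rho_j$ from $y$. Hence they exceed $\mathit{best}(y,\rho_j)$, and by induction so do all points of the reservoir. ∎

Thus the points of a step exceed the points of all subsequent steps of its track. Comparing a point with the exit of a hop containing it also gives
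$$\delta(v)\le14\rho_j\quad\text{for every point $v$ of a $j$-hop.}\tag{1}$$

### 2.2 Selecting the tracks

Initially only point $0$ is *taken*. We let $j$ decrease to $0$ from a value for which $\rho_j$ exceeds the diameter. For each $j$ we consider $x=1,\dots,n-1$ in turn. If no taken point $y\le x$ has $d(x,y)\le\rho_{j+1}$, we select the $j$-track from $x$ as a *main track* and take its points.

By Lemma 2.2, no point is taken twice. In the round $j=0$, every remaining point is taken. So the main tracks partition $U\setminus\{0\}$.

From now on, "track" and "step" refer to the main tracks and to the tracks and steps nested inside them. A track *encloses* those nested inside it. Every nonzero point is the base of exactly one plain step.

The *floor* of a track is defined by its final step. If that step is an $i$-hop, the floor is $i+1$. If it is the plain step at $y$, the floor is the largest $a\ge0$ with $\rho_{a+1}\le\delta(y)$.

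A *stop* is the base of a step, regarded together with the track of that step. If it has budget $\lambda$ and its track has floor $f$, its *grade* is
$$\max\bigl(f,\ \max\{a\mid 2\rho_a\le\lambda\}\bigr).$$
We also count $0$ as a stop of infinite grade.

**Lemma 2.3** *For every point $x$ and every $a\ge0$, there is a stop $y\le x$ of grade at least $a$ with $d(x,y)\le\rho_{a+2}$.*

*Proof:* See Appendix A. ∎

## 3 A Parent Function with Constant Expected Stretch

Section 3.1 defines the parent function. Section 3.2 bounds the length of each path in every outcome, except for its last edge, and then bounds that edge in expectation.

### 3.1 Algorithm

Each track *owns* several *links*. A link has a fixed level, a random location, and a target.

To *drop* a link into a plain step, we locate it at the base. To drop it into a $j$-hop, we draw $\theta$ uniformly from $(2\rho_j,10\rho_j]$ and drop it into the step $s$ of the reservoir with $\theta\in I_s$.

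A $j$-track with floor $f$ owns the following links. All random choices are independent.

1. An *escape* of level $f$, dropped into its final step.
2. For each $a$ with $f<a\le j$, an *escape* of level $a$, dropped into its step $s$ with $\theta\in I_s$, where $\theta$ is uniform in $(\rho_a,2\rho_a]$.
3. If the track is a runway, a *takeoff* of level $j+2$, dropped into its step $s$ with $\theta\in I_s$, where $\theta$ is uniform in $(2\rho_j,10\rho_j]$.

So every $i$-hop has one takeoff, of level $i$, owned by its runway.

**Lemma 3.1** *Let $H$ be an $i$-hop.*

*(a) Tracks inside $H$ own only links of level at most $i$, and their stops have grade at most $i$. Among the links owned by the runway of $H$ and the tracks it encloses, only the takeoff of $H$ has level $i$.*

*(b) A link located in $H$ whose owner is not inside $H$ lies in the reservoir and has level greater than $i$.*

*Proof:* Tracks inside $H$ have level at most $i$, and the runway and the tracks it encloses have level at most $i-2$. A floor determined by a hop is at most the level of its track. A floor determined by a plain step in $H$ is less than $i$, by (1). Hops inside $H$ have level less than $i$. This proves (a).

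For (b), dropping never enters a runway. For the level, it suffices to treat the case where $H$ is a step of the owner, since an enclosing hop has a higher level. A takeoff has a higher level than its owner, and hence than $H$. If $H$ is final, every escape has level at least the floor, $i+1$. Otherwise an escape of level $a$ dropped into $H$ has $2\rho_a\ge\theta>|H|=2\rho_i$. ∎

Hence links at the same point have distinct levels. We say that the highest one is *in force*. The targets are as follows.

- An escape of level $a$ at $y$ targets the stop given by Lemma 2.3 for the point $\mathit{best}(y,\rho_{a+3})$ and the grade $a+1$. We choose this stop by a fixed rule.
- Let $H$ be a hop of track $A$. If $A$ owns a link located in $H$, the takeoff of $H$ targets the location of the highest such link. Otherwise it targets the exit of $H$.

Finally, $p(y)$ is the target of the link in force at $y$, or $\mathit{near}(y)$ if there is no link at $y$.

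We check that $p(y)<y$. For takeoffs this is Lemma 2.2. An escape of level $a$ at $y$ has $\delta(y)<\rho_{a+2}$. Indeed, if its owner dropped it into a hop, use (1) and Lemma 3.1(b). For a nonfinal plain step, use $\delta(y)<\theta\le2\rho_a$. For a final plain step, use the definition of the floor. Thus $\mathit{best}(y,\rho_{a+3})<y$.

Let a link of level $a$ have location $y$ and target $z$. For an escape,
$$z\le \mathit{best}(y,\rho_{a+3}),\qquad d(y,z)\le2\rho_{a+3}.\tag2$$
For the takeoff of a hop with base $b$, Lemma 2.2 gives
$$z<\mathit{best}(b,\rho_{a-1})\le\mathit{best}(y,\rho_{a-2}),\qquad \rho_{a-2}<d(y,z)\le14\rho_a.\tag3$$

The number of levels is logarithmic in the ratio of the largest to the smallest distance. At each level we compute $n$ steps, and the selected tracks of any one level are disjoint. So the algorithm runs in polynomial time.

### 3.2 Analysis

The *load* of a step $s$ of track $A$ is
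$$\sum_c\rho_{\mathrm{level}(c)}\cdot\Pr[c\text{ is located in }s],$$
where $c$ ranges over the links owned by $A$ or by tracks enclosing $A$.

**Lemma 3.2** *Every step $s$ has load at most $274|s|$.*

*Proof:* Let $s$ belong to the $j$-track $A$. The escape at the floor contributes at most $16|s|$. The other escapes of $A$ contribute at most the length of $I_s$, which is at most $2|s|$. A uniform $\theta\in(2\rho_j,10\rho_j]$ lies in $I_s$ with probability at most $|s|/(4\rho_j)$. So the takeoff, if any, contributes at most $256|s|$.

This settles main tracks and runways, which receive no links from outside. If $A$ is the reservoir of a hop $H$, it owns no takeoff. By induction on the depth of nesting, the load of $s$ is at most
$$18|s|+274\cdot2\rho_j\cdot\frac{|s|}{4\rho_j}=155|s|.\qquad∎$$

Call a plain step *blocked* if it contains any link. Call a hop of track $A$ *blocked* if it contains a link owned by $A$. A final step is always blocked.

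**Lemma 3.3** *The path from the base of an $i$-hop reaches its takeoff within length $11\rho_{i-2}$, and the takeoff is in force. The path from the base of an unblocked step $s$ reaches the exit within length $|s|$. The path from the base of a blocked $i$-hop of track $A$ reaches the highest link of $A$ in that hop within length $14\rho_i$.*

*Proof:* The claim for plain steps is clear. For hops we use induction on $i$. No link from outside lies in the runway. By the choice of the intervals for $\theta$, the first blocked step of the runway contains the takeoff. By Lemma 3.1(a), the takeoff is the highest link in the runway. So it is in force, and by induction it is reached within length $10\rho_{i-2}+14\rho_{i-3}\le11\rho_{i-2}$.

The next edge has length at most $11\rho_{i-2}+\rho_i$ if the hop is unblocked, and at most $11\rho_{i-2}+13\rho_i$ otherwise. ∎

So the path from a stop of $A$ crosses unblocked steps of $A$, enters the first blocked step, and arrives at a link as in Lemma 3.3. If that step is plain, the link is at its base. We call this part of the path the *ride* from the stop. By Lemma 3.1, the link in force at the end of the ride is owned by $A$ or by an enclosing track.

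**Lemma 3.4** *If the ride from a stop of grade $g$ ends at a link in force of level $a$, then $a\ge g$, and the ride has length at most $3\rho_{a+1}$.*

*Proof:* Let the stop belong to $A$ and have budget $\lambda$. If the link is a takeoff of $A$, or is owned by an enclosing track, then $a\ge g$ by Lemma 3.1. The same holds trivially for an escape of $A$ if $g$ is the floor.

Otherwise $A$ owns an escape of level $g$, with $\theta\le2\rho_g\le\lambda$. It lies in the starting step or a subsequent one, and no lower escape of $A$ lies in a step preceding it. So again $a\ge g$.

The length is at most $\lambda+14\rho_{a-1}$, and $\lambda<2\rho_{g+1}$. ∎

A ride can be long, but it makes progress at every smaller scale.

**Lemma 3.5** *Let $J\ge0$. On the ride from a stop $y$, every point greater than $\mathit{best}(y,\rho_J)$ is reached within length $15\rho_{J+2}$.*

*Proof:* Let $A$ be the track of the stop. If its level is at most $J$, the whole ride has length at most $11\rho_J$. Otherwise let $y=y_0,y_1,\dots$ be the $J$-route from $y$. We maintain the following invariant.

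The path reaches $y_i$ within length equal to the offset of $y_i$, at a stop of a track $B$ of level greater than $J$. Either $B=A$, or $B$ is a runway entered at its start $y_{i'}$, where $i'\le i$. The path has passed no blocked step of $B$.

Suppose $y_i>\mathit{best}(y,\rho_J)$. By Lemma 2.1, its offset is at most $15\rho_J$. As long as the step of $B$ at $y_i$ is a hop of level at least $J+3$, replace $B$ by the runway of that hop. This preserves the invariant. The step $s$ of $B$ at $y_i$ is now either the $J$-step or a hop of level $J+1$ or $J+2$. There are three cases.

- If $s$ is the $J$-step and is unblocked, the invariant holds at $y_{i+1}$ by Lemma 3.3.
- If $s$ is a higher hop and is unblocked, its exit is reached within a further $2\rho_{J+2}$. The exit is at most $\mathit{best}(y_i,\rho_{J+1})\le\mathit{best}(y,\rho_J)$.
- If $s$ is blocked, the path reaches a link within a further $14\rho_{J+2}$. If $B=A$, the ride ends. Otherwise the link is the takeoff owned by $B$. By (3), its target is less than $\mathit{best}(y_{i'},\rho_{J+2})\le\mathit{best}(y,\rho_J)$.

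Since the points of a path decrease, the lemma follows. ∎

For the rest of this section, fix $x$ and $k$ with $x\ge k$. Let $z^*$ be a nearest point of $[k]$ to $x$. Let $h$ be least such that $\rho_h\ge d(x,z^*)$, so that $\rho_h<32\,d(x,[k])$. Call a point *active* if it is at least $k$. Points no greater than $z^*$ are not active.

**Lemma 3.6** *In every outcome, each active point on the path from $x$ is reached within length $16\rho_{h+9}$.*

*Proof:* We decompose the path. Regard $x$ as the stop at the base of its plain step. Take the ride from it, and follow the link at the end of the ride. If the target is the location of a link, as for the takeoff of a blocked hop, follow the link in force there. Otherwise the target is a stop, and we take another ride unless it is $0$. Call the links followed in this way *principal*. They do not include the takeoffs used within rides.

By Lemma 3.4, a principal escape is followed by a principal link of higher level. Consider a principal takeoff of an $a$-hop of track $A$. It leads either to a link of higher level, or to a stop of $A$ with budget greater than $2\rho_a$. So the next principal link has level at least $a$. It is owned by $A$ or an enclosing track, so its level exceeds $a$ if it is a takeoff.

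Thus the levels of principal links never decrease, and each level has at most one takeoff followed by at most one escape. By Lemma 3.4, (2), and (3), a principal link of level $a$ is reached within length
$$\sum_{i\le a}(6\rho_{i+1}+14\rho_i)+\sum_{i<a}2\rho_{i+3}\le3\rho_{a+2}.\tag4$$
Its target is reached within length $3\rho_{a+3}$.

A principal escape of level $a\ge h$ is therefore located within $3\rho_{a+2}+\rho_h\le\rho_{a+3}$ of $z^*$. By (2), its target is not active.

Next consider a principal takeoff of level $a$ with an active target. Let $v$ be the target of the last preceding principal escape, or $x$ if there is none. That escape has level less than $h$, so $d(v,z^*)\le4\rho_{h+2}$. Each principal link from $v$ up to our takeoff is owned by a track containing $v$, since each owner encloses the previous one. So $v$ lies in the runway owning our takeoff. If $a\ge h+4$, the base of its hop is within $11\rho_{a-2}+4\rho_{h+2}\le\rho_{a-1}$ of $z^*$. Then (3) shows that the target is not active. Hence $a\le h+3$.

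Let $y$ be the last active target of a principal link, or $x$ if there is none. We have shown that $y$ is reached within length $3\rho_{h+6}$, so $d(y,z^*)\le\rho_{h+7}$. Any further active points lie on the ride from $y$. Now apply Lemma 3.5 with $J=h+7$. ∎

**Lemma 3.7** *The edge leaving the last active point of the path from $x$ has expected length $O(\rho_h)$.*

*Proof:* Call a link *high* if its level is at least $h+12$, and *low* otherwise. By Lemma 3.6, every active point $y$ of the path has $\delta(y)\le d(y,z^*)\le\rho_{h+10}$. By (2) and (3), a high link in force at such a point has an inactive target. If the last edge is not a high link, its length is at most $2\rho_{h+14}$. It remains to bound the contribution of high links.

Condition on the locations of all low links. Define $p^\circ$ by the rules of Section 3.1 with the high links erased, and let $P^\circ$ be the $p^\circ$-path from $x$. We have $p(y)=p^\circ(y)$ except in two cases:

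(i) a high link is located at $y$;

(ii) the highest low link at $y$ is the takeoff of a hop $H$, and $p(y)$ is the location of a high link in $H$.

Let $Y$ be the set of active points that the true path reaches by following $P^\circ$, for at least one placement of the high links. Then $Y$ is an initial segment of $P^\circ$ determined by the low links. Its length is at most $16\rho_{h+9}$, by Lemma 3.6 applied to a placement that reaches its last point.

Form a set $\mathcal S$ of steps as follows. For each $y\in Y$, include the plain step at $y$. If the highest low link at $y$ is the takeoff of a hop $H$, include $H$ as well. We have $\delta(y)\le d(y,p^\circ(y))$, and $|H|\le2^{11}d(y,p^\circ(y))$ by (3). For the last point of $Y$, we use instead $\delta(y)\le\rho_{h+10}$ and $|H|\le2\rho_{h+11}$. Hence
$$\sum_{s\in\mathcal S}|s|\le(2^{11}+1)\cdot16\rho_{h+9}+\rho_{h+10}+2\rho_{h+11}\le2\rho_{h+12}.$$

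Suppose the last edge is a high link. We claim that it is located in a step of $\mathcal S$. Let $y$ be the last active point in the common initial segment of the true path and $P^\circ$, so that $y\in Y$. If $y$ is the last active point of the true path, the claim holds. Otherwise $p(y)$ is active and differs from $p^\circ(y)$. This rules out (i), so (ii) holds. Then $p(y)$ lies in a hop of $\mathcal S$ and carries a high link, so it is the last active point. This proves the claim.

The hops in $\mathcal S$ have level at most $h+11$, so no track inside them owns a high link. Thus every high link located in a step of $\mathcal S$ counts toward the load of that step. The locations of high links are independent of those of low links, and a link of level $a$ has length at most $2^{16}\rho_a$. By Lemma 3.2, the expected contribution of high links is at most $2^{16}\cdot274\cdot2\rho_{h+12}=O(\rho_h)$. ∎

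Since $\rho_h<32\,d(x,[k])$, and $\ell_k(x)=0$ for $x<k$, Lemmas 3.6 and 3.7 complete the proof of Theorem 1.

## 4 The Limits of Pointwise Guarantees

Plaxton's lemma is deterministic and also applies to powers of the distances. Neither feature survives when each point must be protected.

**Theorem 2** *There is a ranked set of $n$ points on the line for which every parent function has $d(x,\sigma_k(x))=\Omega(\sqrt n)\cdot d(x,[k])$ for some $x\ge k$. For each fixed $q>1$, there is such a set for which every random parent function has*
$$\mathbf E[d(x,\sigma_k(x))^q]^{1/q}=\Omega\bigl(n^{(q-1)/(2q-1)}\bigr)\cdot d(x,[k])$$
*for some $x\ge k$.*

*Proof:* Let $m=n-2\ge1$ and $L\ge1$. Put point $0$ at the origin and point $i\ge1$ at $L+n-1-i$. Then $d(i,[i])=1$ for $i\ge2$, and $d(n-1,[2])\le L$.

In every outcome, either some $i\ge2$ has $\sigma_i(i)=p(i)=0$, or $\sigma_2(n-1)$ is point $1$, at distance $m$. Taking $L=\sqrt m$ proves the first claim.

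If all the ratios in the second claim are at most $D$, Markov's inequality gives
$$1\le\Bigl(\frac{DL}{m}\Bigr)^q+\sum_{t\ge0}\Bigl(\frac D{L+t}\Bigr)^q\le D^q\Bigl[\Bigl(\frac Lm\Bigr)^q+\frac q{q-1}L^{1-q}\Bigr].$$
Now take $L=m^{q/(2q-1)}$. ∎

## 5 A Hierarchical Median Algorithm with Individual Guarantees

Fix weights $w$, not all zero. Let $R(x,k)$ be the least radius of a closed ball about $x$ that holds a $1/k$ fraction of the weight. This is the individual fairness benchmark of Jung, Kannan, and Lutz [6].

**Theorem 3** *A polynomial-time algorithm samples a hierarchical ordering with the following property for every $k$, where $k'=\min(8k,n)$. Every point $x$ has $\mathbf E[d(x,\sigma_{k'}(x))]=O(R(x,k))$, and the expected error of $\sigma_{k'}$ is at most a constant times the optimal $k$-median error.*

*Proof:* We use the usual greedy selection of disjoint balls (see [6]). For each $i\le\lceil\log_2 n\rceil$, scan the points by increasing $R(x,2^i)$. Add $x$ to $N_i$ if its ball of this radius is disjoint from those of the points already added. Then $|N_i|\le2^i$, and $d(x,N_i)\le2R(x,2^i)$ for all $x$.

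The first $4k$ entries of the list $N_0,N_1,\dots$ include $N_{\lceil\log_2k\rceil}$. Interleave this list with the ordering of Mettu and Plaxton [9], delete repetitions, and apply Theorem 1. ∎

## 6 Hierarchical Facility Location with Changing Demands

In *multi-period facility location*, each period $t$ has its own weights $w_t$ and opening costs $v_t$. A solution is a chain of nonempty sets $S_1\subseteq\dots\subseteq S_T$. It pays $v_t(y)$ when $y$ is first opened in period $t$, and it pays the error of each $S_t$ under $w_t$.

In the *hierarchical* version, the sets $S_t$ must be prefixes of a hierarchical ordering, and period $t$ pays the error of $\sigma_{|S_t|}$ under $w_t$. No relation among the weight vectors is assumed.

**Theorem 4** *Any solution to multi-period facility location can be converted, in expected polynomial time, into a hierarchical solution with the same facilities and at most $2C$ times the total error.*

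*Proof:* Rank the points by opening time, with unopened points last, and apply Theorem 1. By Markov's inequality, each trial succeeds with probability at least $1/2$. ∎

Hence any constant-factor algorithm for the multi-period problem, such as that of Ye and Zhang [12], yields one for its hierarchical version.

## A Proof of Lemma 2.3

Call a stop *good* if it is no greater than $x$ and has grade at least $a$. Suppose that no good stop lies within $\rho_{a+2}$ of $x$. In particular, $d(x,0)>\rho_{a+2}$.

Let $O$ be the set of points taken just after $x$ is considered in round $j=a$. By the selection rule,
$$\text{for each }x'\le x\text{ there is }y\in O\text{ with }y\le x'\text{ and }d(x',y)\le\rho_{a+1}.\tag5$$
We show that each such $y$ near $x$ is close to the end of a track. We then find two such ends and show that they cannot coexist.

Let $y\in O$ satisfy $y\le x$ and $d(x,y)\le4\rho_{a+1}$. No good stop lies within $3\rho_{a+1}$ of $y$, so $y\ne0$. The main track $T(y)$ containing $y$ has level greater than $a$. Otherwise its level would be $a$, and its start would be a good stop within $11\rho_a$ of $y$.

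Let $A(y)$ be the innermost track of level at least $a$ containing $y$, and let $s$ be its step containing $y$. Call a step *short* if it is plain or is a hop of level less than $a$. A short step contains no track of level $a$ or more.

*The step $s$ is short.* Otherwise, by the choice of $A(y)$, the point $y$ lies in the runway of $s$, and $s$ has level $a$ or $a+1$. The start of its reservoir would then be a good stop within $11\rho_{a-1}+2\rho_{a+1}$ of $y$.

Let $g(y)$ be the last stop of $A(y)$ with budget at least $2\rho_a$. Define the *tail* of $A(y)$ as its steps from $g(y)$ onward.

*The step $s$ belongs to the tail.* Otherwise its base and exit both have budget at least $2\rho_a$. If $s$ is plain, $y$ itself is then a good stop. If $s$ is a hop, its exit is a good stop within $14\rho_{a-1}$ of $y$.

*All steps of the tail are short.* Each nonfinal step of the tail is shorter than the budget following it, which is below $2\rho_a$. So these steps are short, and their total length is below $4\rho_a$. If the final step is not $s$, its base is less than $y$ and within $5\rho_a$ of $y$. This base is not good, so the floor of $A(y)$ is less than $a$, and the final step is short as well.

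Consequently the points of the tail have diameter at most $4\rho_a+26\rho_{a-1}\le5\rho_a$. The stop $g(y)$ has grade at least $a$ but is not good, so
$$g(y)>x.\tag6$$
Let $e(y)\le y$ be the smallest point of $A(y)$. It lies in the tail, and it is the base of a final plain step of some track. This stop is not good either, so that track has floor less than $a$. Hence $\delta(e(y))<\rho_{a+1}$.

Now obtain $y$ from (5) with $x'=x$, and obtain $y'$ from (5) with $x'=\mathit{near}(e(y))$. Then
$$d(y,y')\le5\rho_a+2\rho_{a+1}\le3\rho_{a+1},$$
so the preceding discussion applies to $y'$ too. Since $y'<e(y)$, we have $A(y')\ne A(y)$. By (6), $g(y')>x\ge y>y'$. We consider two cases.

First, suppose $T(y)=T(y')$. By Lemma 2.2, the points of the tail of $A(y')$ are consecutive in the rank order of the points of this main track. So $y$ lies in that tail, and hence in a short step of $A(y')$. This gives $A(y)=A(y')$, a contradiction.

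Second, suppose $T(y)\neq T(y')$. Consider whichever of the two was selected later, and let $j>a$ be its level. By (6), its start exceeds $x$. When it was selected, one of $y$ and $y'$ was already taken. That point is smaller than the start and lies within $11\rho_j+3\rho_{a+1}\le\rho_{j+1}$ of it. This contradicts the selection rule. ∎
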